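\documentclass[oneside,a4paper,leqno,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\def\R{\mathds{R}}
\def\Z{\mathds{Z}}
\def\I{\mathds{I}}
\def\cR{\mathcal{R}}
\def\cW{\mathcal{W}}
\def\cD{\mathcal{D}}
\def\cT{\mathcal{T}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\parskip5pt
\title{Asymptotic equivalence of nonparametric regression and white noise in ergodic processes: a necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We determine for which designs nonparametric Gaussian regression is asymptotically equivalent, in Le Cam's sense, to the white noise model, and hence to regression with independent observations. For H\"older balls of smoothness $s>d/2$ and an arbitrary design in dimension $d$, the Le Cam distance is bounded above and below in terms of one explicit multiscale discrepancy. For stationary ergodic covariates with smooth conditional densities, equivalence given the design holds if and only if the averages of these densities converge at the rate $o_P(n^{-d/(4s+2d)})$. No mixing is assumed. The root-$n$ rate used by Rosa and Nogueira (\cite{RN}) for the gamma kernel estimator is therefore much more than is needed, while ergodicity alone is not enough. For log-normal covariates with Hurst index $H$, equivalence holds exactly when $H<1-1/(4s+2)$.

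\section{Introduction}

Kernel estimators computed from dependent data often behave as if the data were independent. This has been verified far outside the class of mixing processes, in the ergodic framework of Gy\"orfi (\cite{Gy}), Delecroix and Rosa (\cite{DR}) and La\"{\i}b and Louani (\cite{LL}). There, each covariate has a density given the past, and the average $\overline f_n$ of these conditional densities approaches the marginal density $f$. Rosa and Nogueira (\cite{RN}) studied in this way the regression estimator built on the gamma kernel of Chen (\cite{Chen}). Assuming that $\overline f_n-f$ is of order $n^{-1/2}$, they recovered the rates and limiting variances found by Shi and Song (\cite{SS}) for independent observations.

Such results concern one estimator at a time. They lead to the question of whether an ergodic sample is interchangeable with an independent one for \emph{all} decision problems about the regression function, and of how fast the ergodic averages must converge for this to be so. The appropriate notion is Le Cam's (\cite{LC}) asymptotic equivalence of experiments.

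Brown and Low (\cite{BL}) proved that Gaussian regression is asymptotically equivalent to a signal in white noise. Their theorem was refined by Rohde (\cite{Ro}), developed for independent random designs by Brown et al. (\cite{BCLZ}), and extended to higher dimensions by Carter (\cite{Ca}) and Rei\ss{} (\cite{Re}). Spherical designs and additive models were recently treated by Kroll (\cite{Kr}) and Jirak et al. (\cite{JMR}). For dependent data, Grama and Neumann (\cite{GN}) considered mixing autoregressions, whereas Schmidt-Hieber (\cite{SH}) and Dette and Kroll (\cite{DK}) considered correlated errors on a grid. Regarding the design, these works give sufficient conditions for particular sampling schemes. The classical negative result of Brown and Zhang (\cite{BZ}) concerns lack of smoothness. Arbitrary designs were compared by Hansen and Torgersen (\cite{HT}) and Swensen (\cite{Sw}), but for linear models with an unrestricted finite-dimensional parameter. To our knowledge, the designs for which the Brown--Low theorem holds have not been characterized.

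We give such a characterization, in every dimension and with no assumption on the design. For ergodic covariates with smooth conditional densities it reduces to a rate condition on $\overline f_n-f$, and it yields a sharp transition under long memory. If no rate is available, equivalence still holds with a white noise model whose intensity is $n\overline f_n$ instead of $nf$. A random intensity of this kind appears in Delattre and Hoffmann (\cite{DH}) for null recurrent diffusions.

The upper bound splits the difference of the two information forms in the manner of Bony's (\cite{Bo}) paraproduct and then completes a square. The lower bound rests on a dimension-free inequality for Gaussian experiments indexed by a cube. Its proof adapts the integration by parts behind the van Trees inequality (cf. Gill and Levit (\cite{GL})). We combine it with the principal cube argument of dyadic harmonic analysis (cf. Cascante et al. (\cite{COV}) for the underlying norm equivalence).

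Section \ref{S2} describes the experiments and the discrepancy. The results are stated and discussed in section \ref{S3}, and section \ref{S4} contains their proofs, followed by the auxiliary lemmas.

\section{Assumptions and notations}\label{S2}

Let $I=[0,1]^d$ and consider the model
$$Y_t=R(X_t)+e_t,\qquad t=1,\ldots,n,$$
where the $e_t$ are independent standard normal variables, independent of the $\R^d$-valued covariates. A response is recorded only when $X_t\in I$. Thus the covariates may have any support, such as $\R_0^+$, and $I$ may be replaced by any compact cube.

Fix $s>0$ and $L>0$, and put $r=\lfloor s\rfloor+1$. Let $\|R\|_{(s)}$ be the least $A$ such that $|R|\leqslant A$ on $I$ and, for every cube $B$ of side $\ell$, some polynomial $p$ of degree less than $r$ satisfies $|R-p|\leqslant A\ell^s$ on $B\cap I$. This is equivalent to the H\"older norm if $s$ is not an integer, and to the Zygmund norm otherwise (cf. Krantz (\cite{Kz})). The parameter set is
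$$\Theta=\{R:\ \|R\|_{(s)}\leqslant L\}.$$

We denote by $\cR_n(x)$ the regression experiment with fixed design $x=(x_1,\ldots,x_n)$. For a random design $X$, $\cR_n(X)$ is the experiment conditional on $X$, and $\cR_n$ is the unconditional one, in which $X$ is part of the observation. The white noise experiment $\cW_n(f)$ consists in observing
$$dY(y)=R(y)\,dy+(nf(y))^{-1/2}\,dW(y),\qquad y\in I.$$
For experiments $\cE=(P_R)$ and $\cE'=(P'_R)$, the deficiency $\delta(\cE,\cE')$ is the infimum over Markov kernels $\mathsf M$ of $\sup_R\sup_A|\mathsf MP_R(A)-P'_R(A)|$. The Le Cam distance is $\Delta(\cE,\cE')=\max\{\delta(\cE,\cE'),\delta(\cE',\cE)\}$.

Let $\cD_j$ be the family of dyadic subcubes of $I$ of side $2^{-j}$. A cube $Q$ has side $\ell_Q$ and volume $|Q|$, and $kQ$ is the concentric cube of side $k\ell_Q$. Let $J$ be the least integer with $n2^{-J(2s+d)}\leqslant1$. Then
$$h=h_n=2^{-J}\asymp n^{-1/(2s+d)}$$
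is the usual optimal bandwidth. Define
$$\cT(Q)=\left\{g\in C^\infty(\R^d):\ \operatorname{supp}g\subset3Q,\ \ \|\partial^\alpha g\|_\infty\leqslant\ell_Q^{-|\alpha|}\ \text{ for }|\alpha|\leqslant r\right\}.$$
For a finite signed measure $\nu$ on $I$, write $\nu(g)=\int g\,d\nu$ and set
$$\eps_\nu(Q)=\sup_{g\in\cT(Q)}\frac{|\nu(g)|}{|Q|},\qquad
\rho_n(\nu)=\sqrt n\ \Big\|\sum_{j\geqslant J}\,\sum_{Q\in\cD_j}\ell_Q^s\,\eps_\nu(Q)\,\I_Q\Big\|_2,$$
where $\|\cdot\|_2$ is the norm of $L^2(I)$. We apply the seminorm $\rho_n$ to
$$\nu_n=\mu_n-f\,dy,\qquad \mu_n=\frac1n\sum_{t:\,x_t\in I}\delta_{x_t}.$$
In this case $\eps_{\nu_n}(Q)$ is the largest deviation from its mean under $f$ of a smooth kernel density estimate located at $Q$ with bandwidth $\ell_Q$.

For a process $\{X_t,\,t\in\Z\}$, put $\cF_t=\sigma\{X_u,\ u\leqslant t\}$. The following hypotheses will be used.
\begin{enumerate}
\item[(H1)] $s>d/2$, and $\Lambda^{-1}\leqslant f\leqslant\Lambda$ on $I$ for some $\Lambda\geqslant1$.
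\item[(H2)] The process is strictly stationary with marginal density $f$, and $X_t$ has a conditional density $f^{\cF_{t-1}}$ given $\cF_{t-1}$. We write $\overline f_n=\frac1n\sum_{t=1}^nf^{\cF_{t-1}}$.
\item[(H3)] $\sup_I|\overline f_n-f|\to0$ in probability.
\item[(H4)] $E\|f^{\cF_0}\|_{W^{m,2}(I)}<+\infty$ for some integer $m>d/2$, where $W^{m,2}(I)$ is the Sobolev space.
\end{enumerate}

\section{Main results}\label{S3}

\subsection{The Le Cam distance for an arbitrary design}

\begin{theorem}\label{T1}
Under (H1) there is a constant $C=C(s,d,L,\Lambda)$ such that, for every $n$ and every design $x$, the distance $\Delta_n=\Delta(\cR_n(x),\cW_n(f))$ satisfies
$$\Delta_n\leqslant C\rho_n(\nu_n)\qquad\text{and}\qquad \min\{1,\rho_n(\nu_n)\}\leqslant C\Delta_n\log^{3/2}(e/\Delta_n).$$
In particular, along any sequence of designs, $\Delta_n\to0$ if and only if $\rho_n(\nu_n)\to0$.
\end{theorem}

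Here $f$ need not be smooth, nor integrate to one. The last bound is read as $0$ if $\Delta_n=0$.

\subsection{Asymptotic equivalence in ergodic processes}

\begin{theorem}\label{T2}
Suppose that (H1) and (H2) hold.
\begin{enumerate}
\item[a)] We have
$$\Delta(\cR_n,\cW_n(f))\leqslant E\,\Delta(\cR_n(X),\cW_n(f))\leqslant Ch_n^{s-d/2}+C\,E\min\left\{1,h_n^{-d/2}\|\overline f_n-f\|_2\right\}.$$
\item[b)] Under (H3), $\Delta(\cR_n(X),\cW_n(\overline f_n))=O_P(h_n^{s-d/2})$.
\item[c)] Under (H4), $\Delta(\cR_n(X),\cW_n(f))\to0$ in probability if and only if
\begin{equation}\label{rate}
n^{d/(4s+2d)}\,\|\overline f_n-f\|_2\to0\quad\text{in probability.}
\end{equation}
\end{enumerate}
\end{theorem}

For independent covariates $\overline f_n=f$. So, by a), equivalence with $\cW_n(f)$ is the same as equivalence with regression on an i.i.d. design of density $f$. When the ergodic averages have a limit law, the same threshold governs the unconditional experiment. We write $u_+=\max\{u,0\}$.

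\begin{theorem}\label{T3}
In addition to (H1) and (H2), suppose that $(\overline f_n-f)/a_n$ converges in distribution in $L^2(I)$ to $Z$, where $a_n>0$ and $P(\|Z_+\|_2>0)>0$. Then the following statements are equivalent:
\begin{enumerate}
\item[a)] $\Delta(\cR_n,\cW_n(f))\to0$;
\item[b)] $\Delta(\cR_n(X),\cW_n(f))\to0$ in probability;
\item[c)] $n^{d/(4s+2d)}a_n\to0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{C4}
Let $d=1$, $I=[1,2]$, $s>1/2$ and $X_t=e^{\zeta_t}$. Here $(\zeta_t)$ is a stationary Gaussian process with mean zero, unit variance and positive one-step prediction error, whose covariances $\gamma(k)\geqslant0$ tend to zero and are not summable. Then $(X_t)$ is ergodic, (H1) to (H4) hold, and
$$\Delta(\cR_n,\cW_n(f))\to0\quad\Longleftrightarrow\quad \operatorname{Var}\Big(\frac1n\sum_{t=1}^n\zeta_t\Big)=o\big(n^{-1/(2s+1)}\big).$$
If $\gamma(k)\sim ck^{2H-2}$ with $c>0$ and $\frac12<H<1$, the condition is $H<1-\frac1{4s+2}$. If $\gamma(k)=1/(2\log(e+k))$ for $k\geqslant1$, it fails for every $s$.
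\end{corollary}

\subsection{Comments on the assumptions}

Hypotheses (H2) and (H3) are the standard ones of the ergodic framework, and follow from conditions (H1) and (H2) of Rosa and Nogueira (\cite{RN}). Their condition (H8) bounds the variance of $\sum_{t\leqslant n}f^{\cF_{t-1}}(y)$ by $O(n)$, uniformly in $y$. Under it, Theorem \ref{T2} a) gives a distance $O(n^{-(2s-d)/(4s+2d)})$, the order obtained by Rei\ss{} (\cite{Re}) for independent uniform designs and periodic Sobolev balls. For equivalence, $O(n)$ may be relaxed to $o(n^{2-d/(2s+d)})$. In the case $d=1$, $s=2$ studied in \cite{RN}, this is $o(n^{9/5})$, and Corollary \ref{C4} with $H=9/10$ shows that $O(n^{9/5})$ does not suffice.

For integer $s$, Theorem \ref{T3} and Corollary \ref{C4} remain true for balls of functions with $s$ bounded derivatives. Indeed, upper bounds pass to subsets, and the lower bound in Theorem \ref{T3} uses only smooth bumps at a single scale.

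The exponent in (\ref{rate}) has a simple meaning. About $h_n^{-d}$ local values of $R$ can be estimated, and the relative errors in their variances must be small in Euclidean norm. The same exponent governs how much an independent sample can be enlarged without detection (cf. Axelrod et al. (\cite{AG}) for Lipschitz densities, and the earlier work of Low and Zhou (\cite{LZ})).

The condition $s>d/2$ is necessary for every fixed design. Otherwise, take a grid of about $2n$ cubes and put bumps of height $cn^{-s/d}$ in those containing no design point. The resulting function is invisible in $\cR_n(x)$ but not in $\cW_n(f)$.

Conditional densities play no role in Theorem \ref{T1}. For example, suppose that a stationary process with density $f$ satisfies $\operatorname{Var}(\sum_{t\leqslant n}g(X_t))\leqslant n\kappa_n\int g^2f$ for all bounded $g$. The proof of Lemma \ref{Lmart} a) then gives $\Delta(\cR_n,\cW_n(f))\leqslant C\kappa_n^{1/2}h_n^{s-d/2}$.

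Three limitations should be noted. The errors are Gaussian and independent of the covariates, which is more restrictive than the Markov-type condition of \cite{RN} and excludes autoregression. For the unconditional experiment, necessity is stated only under the hypothesis of Theorem \ref{T3}. Finally, we do not know whether the logarithm in Theorem \ref{T1} can be removed.

\section{Appendix}\label{S4}

The letters $C$ and $c$ denote positive constants that do not depend on $n$ or on the design. For $u\in L^2(I)$, extended by zero, $u^*$ is the Hardy--Littlewood maximal function over cubes, so that $\|u^*\|_2\leqslant C\|u\|_2$.

For each $j$ we fix non-negative functions $\chi_Q\in C\cT(Q)$, $Q\in\cD_j$, whose sum is $1$ on $I$. We also fix a non-zero $C^\infty$ function $\beta\geqslant0$ supported in the interior of $I$, and denote by $\beta_Q$ its copy transported to $Q$ by translation and dilation. Since $c\leqslant nh^{2s+d}\leqslant1$, keeping only the level $J$ in $\rho_n$ gives
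\begin{equation}\label{top}
\sum_{Q\in\cD_J}\eps_\nu(Q)^2\leqslant C\rho_n(\nu)^2 .
\end{equation}

For a map $U$ from $\Theta$ into a separable Hilbert space, $\cG(U)$ is the experiment in which $UR$ is observed in standard Gaussian white noise. Up to equivalence it depends only on the products $\langle UR,UR'\rangle$, since they determine the law of the likelihood process. We have $\cW_n(f)=\cG(\mathrm{Id})$ in the space $\cH=L^2(I,nf\,dy)$, and $\cR_n(x)=\cG(V)$ with $VR=(R(x_t))_{t:\,x_t\in I}$. Moreover,
\begin{equation}\label{gram}
\langle VR,VR'\rangle=\langle R,R'\rangle_\cH+n\,\nu_n(RR').
\end{equation}

\subsection{Proofs of main results}

\subsubsection{Proof of Theorem \ref{T1}}

Write $\nu=\nu_n$, $\eps=\eps_\nu$, $\rho=\rho_n(\nu)$ and $F=\sum_{j\geqslant J}\sum_{Q\in\cD_j}\ell_Q^s\eps(Q)\I_Q$.

\noindent{\bf Upper bound.} We may assume $\rho<+\infty$. For $u\in L^2(I)$, let $p_Qu$ be the $L^2(Q)$ projection of $u$ on the polynomials of degree less than $r$, regarded as a polynomial on $\R^d$. Put
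$$A_ju=\sum_{Q\in\cD_j}\chi_Q\,p_Qu.$$
The operator $A_j$ reproduces these polynomials on $I$. By equivalence of norms on polynomials, for $Q\in\cD_j$ and $|\alpha|\leqslant r$,
\begin{equation}\label{qi}
|\partial^\alpha A_ju|+|\partial^\alpha A_{j+1}u|\leqslant \frac{C}{\ell_Q^{|\alpha|}\,|Q|}\int_{7Q\cap I}|u|\qquad\text{on }3Q.
\end{equation}
For $u,v\in L^2(I)$ and $R\in\Theta$, define
\begin{align*}
K(u,v)&=n\,\nu(A_Ju\cdot A_Jv),\\
\Gamma(R,v)&=\frac n2\sum_{j\geqslant J}\nu\big((A_{j+1}R-A_jR)(A_{j+1}v+A_jv)\big).
\end{align*}

To bound $\Gamma$, insert $1=\sum_{Q\in\cD_j}\chi_Q$ in its $j$-th term. Choose a polynomial $p$ of degree less than $r$ with $|R-p|\leqslant C\ell_Q^s$ on $7Q\cap I$. The function $A_{j+1}R-A_jR$ is unchanged on $I$ when $R$ is replaced by $R-p$. After this replacement, (\ref{qi}) and Leibniz's rule show that the integrand attached to $Q$ belongs to
$$C\ell_Q^s\,|Q|^{-1}\Big(\int_{7Q\cap I}|v|\Big)\,\cT(Q).$$
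Therefore
$$|\Gamma(R,v)|\leqslant Cn\sum_{j\geqslant J}\sum_{Q\in\cD_j}\ell_Q^s\,\eps(Q)\int_{7Q\cap I}|v|\leqslant Cn\int_IF\,v^*\leqslant C\rho\,\|v\|_\cH .$$
Hence $\Gamma(R,v)=\langle\Gamma R,v\rangle_\cH$ for an element $\Gamma R\in\cH$ with $\|\Gamma R\|_\cH\leqslant C\rho$.

To bound $K$, take for each $Q\in\cD_J$ an orthonormal basis $(e_{Q,a})_a$ of the polynomials of degree less than $r$ in $L^2(Q)$. The operator $A_J$ vanishes on the orthogonal complement of all these functions in $L^2(I)$. Also $|K(e_{Q,a},e_{Q',b})|\leqslant Cn\,\eps(Q)$, and this entry is zero unless $3Q$ meets $3Q'$. Since $\|\cdot\|_\cH$ is equivalent to $\sqrt n\|\cdot\|_2$, the form $K$ defines a self-adjoint operator of finite rank on $\cH$. By (\ref{top}), its Hilbert--Schmidt norm satisfies $\|K\|_{HS}\leqslant C\rho$.

Applying (\ref{qi}) to $R-p$ also shows that $A_jR\to R$ uniformly on $I$. Telescoping the products $A_jR\cdot A_jR'$, we get
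$$n\,\nu(RR')=K(R,R')+\Gamma(R,R')+\Gamma(R',R),\qquad R,R'\in\Theta.$$
In view of (\ref{gram}), Lemma \ref{Lsquare} gives $\Delta_n\leqslant C\rho$.

\noindent{\bf Lower bound.} It suffices to prove that, for a small constant $\delta_0$,
$$\Delta_n<\delta\leqslant\delta_0\quad\Longrightarrow\quad\rho\leqslant C\eta,\qquad\text{where }\eta=\delta\log^{3/2}(1/\delta).$$

\noindent\emph{Step 1: comparison of norms.} For a function $\varphi$ on $I$, put
$$D(\varphi)=\sqrt n\,\left|\|\varphi\|_{L^2(\mu_n)}-\|\varphi\|_{L^2(f)}\right|.$$
Consider a finite family $(\varphi_S)$ indexed by distinct dyadic cubes of side at most $h$. Call it admissible if
$$|\varphi_S|\leqslant C\ell_S^s\,\I_{15S}\ \text{ on }I,\qquad \Big\|\sum_S\theta_S\varphi_S\Big\|_{(s)}\leqslant C\ \text{ whenever all }|\theta_S|\leqslant1.$$
We claim that every admissible family satisfies
\begin{equation}\label{adm}
\sum_SD(\varphi_S)^2\leqslant C\eta^2.
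\end{equation}
The cubes $15S$ of a given level have bounded overlap. So, with $|\theta|$ the Euclidean norm,
$$\Big\|\sum_S\theta_S\varphi_S\Big\|_\cH\leqslant C\sqrt n\sum_{j\geqslant J}2^{-j(s+d/2)}|\theta|\leqslant C|\theta|.$$
For a small constant $c_0$, the functions $R_\theta=c_0\sum_S\theta_S\varphi_S$ with $|\theta_S|\leqslant1$ thus lie in $\Theta$, and $\|R_\theta\|_\cH\leqslant|\theta|/2$. Restricted to them, $\cW_n(f)$ and $\cR_n(x)$ are equivalent to experiments $\cE_U$ and $\cE_V$ of the form considered in Lemma \ref{Lcube}, with $\|U\|\leqslant1/2$.

Let $\Phi$ be the standard normal distribution function. Testing $\theta$ against $-\theta$, for $|\theta|=1$, gives $\Phi(|V\theta|)\leqslant\Phi(1/2)+\delta$. Hence $\|V\|\leqslant1$ if $\delta_0$ is small. Now (\ref{adm}) follows from case (i) of Lemma \ref{Lcube}, applied in both directions.

For a cube $S\in\cD_j$ and $k\in\{3,9\}$, put
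$$w_S=n\ell_S^{2s}|S|,\qquad v_S^{(k)}=\ell_S^s\sum_{Q\in\cD_j:\ 3Q\cap kS\neq\emptyset}\chi_Q .$$
On $I$, the function $v_S^{(k)}$ lies between $0$ and $\ell_S^s$, equals $\ell_S^s$ on $kS$, and vanishes outside $(k+6)S$. Each $\chi_Q$ occurs for a bounded number of cubes $S$. By Lemma \ref{Latom}, every finite family $(v_S^{(k)})$ is admissible.

\noindent\emph{Step 2: clusters of design points.} Call a dyadic cube $S$ of side at most $h$ heavy if $\mu_n(9S)>4\cdot15^d\Lambda|S|$. In that case the $L^2(f)$ norm of $v_S^{(9)}$ is at most half of its $L^2(\mu_n)$ norm, so $D(v_S^{(9)})^2\geqslant w_S$. By (\ref{adm}),
\begin{equation}\label{heavy}
\sum_{S\text{ heavy}}w_S\leqslant C\eta^2.
\end{equation}
Since $w_S\geqslant c$ on $\cD_J$, no cube of $\cD_J$ is heavy if $\delta_0$ is small. A maximal heavy cube $S$ therefore has a parent that is not heavy, which gives $\mu_n(3S)\leqslant C|S|$.

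We always have $\eps(Q)\leqslant C+\mu_n(3Q)/|Q|$. Summing over the cubes $Q\subset S$ of side $2^{-i}\ell_S$, we obtain
$$\sum_Q|Q|\,\eps(Q)^2\leqslant C|S|+C\,2^{id}\,\frac{\mu_n(3S)^2}{|S|}\leqslant C\,2^{id}|S|.$$
As $s>d/2$, it follows that
$$\sqrt n\,\Big\|\sum_{Q\subset S}\ell_Q^s\eps(Q)\I_Q\Big\|_2\leqslant C\sqrt{w_S}\,\sum_{i\geqslant0}2^{-i(s-d/2)}\leqslant C\sqrt{w_S}.$$
Maximal heavy cubes have disjoint interiors. By (\ref{heavy}), the cubes contained in a heavy cube contribute at most $C\eta$ to $\rho$.

\noindent\emph{Step 3: the remaining cubes.} Let $\mathcal A$ be a finite set of dyadic cubes of side at most $h$, with $\eps(Q)>0$, none of which is contained in a heavy cube. Put $a_Q=\ell_Q^s\eps(Q)$ for $Q\in\mathcal A$ and $a_Q=0$ otherwise, and let $F_0=\sum_Qa_Q\I_Q$. By monotone convergence, it remains to show that $n\|F_0\|_2^2\leqslant C\eta^2$.

Let $m_Q=|Q|^{-1}\sum_{Q'\subset Q}a_{Q'}|Q'|$. We define principal cubes recursively. The cubes $S\in\cD_J$ with $m_S>0$ are principal. If $S$ is principal, so are the maximal dyadic cubes $S'\subset S$ with $m_{S'}>2m_S$. Each principal cube contains a member of $\mathcal A$, so there are finitely many of them and none is heavy.

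The cubes $S'$ selected inside $S$ satisfy $2m_S\sum|S'|\leqslant\sum m_{S'}|S'|\leqslant m_S|S|$, so they cover at most half of $S$. The uncovered parts of the different principal cubes are disjoint, and $m_S\leqslant F_0^*$ on $S$. Thus, summing over principal cubes,
$$\sum_Sm_S^2|S|\leqslant2\|F_0^*\|_2^2\leqslant C\|F_0\|_2^2.$$
For $Q\in\mathcal A$, let $\widehat Q$ be the smallest principal cube containing $Q$. Then $m_Q\leqslant2m_{\widehat Q}$. With $b_S=\sum_{Q:\,\widehat Q=S}a_Q|Q|$, we have
$$\|F_0\|_2^2\leqslant2\sum_Qa_Q|Q|\,m_Q\leqslant4\sum_Sm_Sb_S,$$
and the Cauchy--Schwarz inequality yields
\begin{equation}\label{sparse}
\|F_0\|_2^2\leqslant C\sum_S\frac{b_S^2}{|S|}.
\end{equation}

For $Q\in\mathcal A$ choose $g_Q\in\cT(Q)$ with $\nu(g_Q)\geqslant|Q|\eps(Q)/2$, and put
$$\psi_S=\sum_{Q:\,\widehat Q=S}\ell_Q^s\,g_Q,\qquad\varphi_S^\pm=v_S^{(3)}\pm\psi_S.$$
The function $\psi_S$ is supported in $3S$ and bounded by $C\ell_S^s$, and each $g_Q$ occurs for only one $S$. By Lemma \ref{Latom}, both $(\varphi_S^+)$ and $(\varphi_S^-)$ are admissible. Since $v_S^{(3)}=\ell_S^s$ on $3S\cap I$,
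$$\nu\big((\varphi_S^+)^2\big)-\nu\big((\varphi_S^-)^2\big)=4\ell_S^s\,\nu(\psi_S)\geqslant2\ell_S^s\,b_S.$$
On the other hand, $\varphi_S^\pm$ vanishes outside $9S$ and $S$ is not heavy, so
$$n\big|\nu\big((\varphi_S^\pm)^2\big)\big|=D(\varphi_S^\pm)\,\sqrt n\left(\|\varphi_S^\pm\|_{L^2(\mu_n)}+\|\varphi_S^\pm\|_{L^2(f)}\right)\leqslant C\sqrt{w_S}\,D(\varphi_S^\pm).$$
Consequently $nb_S^2/|S|\leqslant C\big(D(\varphi_S^+)^2+D(\varphi_S^-)^2\big)$. Inequalities (\ref{adm}) and (\ref{sparse}) complete the proof. \qed

\subsubsection{Proof of Theorem \ref{T2}}

Write $\nu_n=\nu_n'+(\overline f_n-f)\,dy$, with $\nu_n'=\mu_n-\overline f_n\,dy$.

\noindent a) The law of the design does not depend on $R$. So, in any decision problem, the Bayes risk in $\cR_n$ is the expectation of the Bayes risk in $\cR_n(X)$. The first inequality follows from the characterization of deficiencies by Bayes risks (cf. Le Cam (\cite{LC}), chapter 2). The second follows from Theorem \ref{T1}, the triangle inequality for $\rho_n$, and Lemma \ref{Lmart} a) and b).

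\noindent b) With probability tending to one, $(2\Lambda)^{-1}\leqslant\overline f_n\leqslant2\Lambda$ on $I$. On this event, Theorem \ref{T1} with $\overline f_n$ in place of $f$ bounds the distance by $C\rho_n(\nu_n')$. We conclude by Lemma \ref{Lmart} a).

\noindent c) Sufficiency is contained in a). Conversely, if the distance tends to zero in probability, so does $\rho_n(\nu_n)$, by Theorem \ref{T1}. By Lemma \ref{Lmart} a), so does $\rho_n((\overline f_n-f)\,dy)$. Stationarity and (H4) give $\|\overline f_n-f\|_{W^{m,2}}=O_P(1)$, and (\ref{rate}) follows from Lemma \ref{Lmart} c). \qed

\subsubsection{Proof of Theorem \ref{T3}}

By Theorem \ref{T2} a), statement c) implies b), and b) implies a). Assume a), and restrict both experiments to the functions
$$R_\theta=c_0h^s\sum_{Q\in\cD_J}\theta_Q\beta_Q,\qquad|\theta_Q|\leqslant1,$$
which belong to $\Theta$ for small $c_0$. The $\beta_Q$ have disjoint supports. Hence $\cW_n(f)$ reduces to $\cE_U$, where $U$ is diagonal with entries $u_Q$ given by
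$$u_Q^2=c_0^2nh^{2s}\int\beta_Q^2f.$$
For small $c_0$ we have $c\leqslant u_Q\leqslant1/2$.

Similarly, given the design, $\cR_n$ provides independent $\mathcal N(v_Q\theta_Q,1)$ variables, with $v_Q^2=c_0^2nh^{2s}\mu_n(\beta_Q^2)$. By rescaling and adding noise we may replace $v_Q$ by $\min\{v_Q,1\}$. This produces an experiment $\cE_V$ with $V$ random and diagonal, $\|V\|\leqslant1$, and $\delta(\cE_U,\cE_V)\to0$. Furthermore,
$$\big(\min\{v_Q,1\}-u_Q\big)_+\geqslant c\min\left\{1,\ \nu_n(\beta_Q^2)_+/|Q|\right\}.$$
Case (ii) of Lemma \ref{Lcube} therefore gives
$$\sum_{Q\in\cD_J}\big(\nu_n(\beta_Q^2)_+/|Q|\big)^2\to0\quad\text{in probability.}$$
By (\ref{top}) and Lemma \ref{Lmart} a), we may replace $\nu_n$ here by $(\overline f_n-f)\,dy$. In terms of the averaging operator
$$\Pi_nu=\sum_{Q\in\cD_J}\frac{\int u\beta_Q^2}{\int\beta_Q^2}\ \I_Q,$$
this says that $h^{-d/2}\|(\Pi_n(\overline f_n-f))_+\|_2\to0$ in probability.

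The operators $\Pi_n$ are uniformly bounded on $L^2(I)$ and converge strongly to the identity. So $a_n^{-1}\|(\Pi_n(\overline f_n-f))_+\|_2$ converges in distribution to $\|Z_+\|_2$, which is positive with positive probability. It follows that $h^{-d/2}a_n\to0$. \qed

\subsubsection{Proof of Corollary \ref{C4}}

A stationary Gaussian process whose covariances tend to zero is ergodic. Let $m_t=E(\zeta_t\mid\cF_{t-1})$, and let $\iota_t=\zeta_t-m_t$ be the innovations. Then $f^{\cF_{t-1}}=p(\cdot,m_t)$, where $p(\cdot,m)$ is the log-normal density with parameters $m$ and $\operatorname{Var}(\iota_0)>0$. Both $p$ and $\partial_yp$ are bounded on $I\times\R$. This gives (H4) and, by the ergodic theorem and equicontinuity, (H3). Conditions (H1) and (H2) are clear.

We use the reduction principle of Taqqu (\cite{Ta}). The Hermite expansion in $m_t$ reads
$$p(y,m_t)=f(y)+m_t\,f(y)\log y+q_t(y),$$
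where $q_t$ contains only terms of order at least two. Hence $|E\int_Iq_0q_k|\leqslant C\operatorname{Cov}(m_0,m_k)^2$. For $k\geqslant0$ we have $\operatorname{Cov}(m_0,m_k)=\gamma(k)-\operatorname{Cov}(\iota_0,\zeta_k)$, and the last term is square summable by Bessel's inequality.

Let $a_n^2=\operatorname{Var}(\frac1n\sum_{t\leqslant n}\zeta_t)$. The assumptions on $\gamma$ give $na_n^2\to+\infty$ and
$$E\Big\|\frac1n\sum_{t=1}^nq_t\Big\|_2^2\leqslant\frac C{n^2}\sum_{t,u=1}^n\gamma(t-u)^2+\frac Cn=o(a_n^2).$$
Also $\frac1n\sum m_t=\frac1n\sum\zeta_t+O_P(n^{-1/2})$. So Theorem \ref{T3} applies with $Z(y)=Nf(y)\log y$, where $N$ is standard normal.

In the first example $a_n^2\asymp n^{2H-2}$. In the second, $a_n^2\geqslant c/\log(e+n)$. Such a process exists: by P\'olya's criterion, $1/(2\log(e+|k|))$ is a covariance function, and we add independent white noise of variance $1/2$, which also makes the prediction error positive. \qed

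\subsection{Auxiliary results}

\begin{lemma}\label{Lsquare}
Let $K$ be a self-adjoint operator of finite rank on $\cH$, and let $\Gamma$ map $\Theta$ into $\cH$. Suppose that, for $R,R'\in\Theta$,
$$\langle VR,VR'\rangle=\langle(\mathrm{Id}+K)R,R'\rangle_\cH+\langle\Gamma R,R'\rangle_\cH+\langle R,\Gamma R'\rangle_\cH .$$
Then $\Delta(\cG(V),\cG(\mathrm{Id}))\leqslant C\big(\|K\|_{HS}+\sup_{R\in\Theta}\|\Gamma R\|_\cH\big)$.
\end{lemma}

\begin{proof}
We may assume $\|K\|_{HS}\leqslant1/2$. Let $M=(\mathrm{Id}+K)^{1/2}$. Applying $M$ to the observation of $\cG(\mathrm{Id})$ gives mean $MR$ and covariance $M^2$. Applying $M^{-1}$ to that of $\cG(M)$ gives mean $R$ and covariance $M^{-2}$. In both cases the Kullback--Leibler divergence from the law with identity covariance is at most $C\|K\|_{HS}^2$. By Pinsker's inequality, $\Delta(\cG(\mathrm{Id}),\cG(M))\leqslant C\|K\|_{HS}$.

Put $B=M^{-1}\Gamma$. The hypothesis gives
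$$\langle(M+B)R,(M+B)R'\rangle_\cH=\langle VR,VR'\rangle+\langle BR,BR'\rangle_\cH,$$
so $\cG(M+B)$ is equivalent to $\cG(V\oplus B)$. Shifting a Gaussian mean by $BR$ changes the law by at most $\|BR\|_\cH\leqslant\sqrt2\,\|\Gamma R\|_\cH$ in total variation. This compares $\cG(M)$ with $\cG(M+B)$, and $\cG(V\oplus B)$ with $\cG(V\oplus0)$. The last experiment is equivalent to $\cG(V)$.
\end{proof}

For a matrix $U$ with columns $u_1,\ldots,u_k$, let $\cE_U$ be the experiment in which $U\theta+\xi$ is observed, with $\theta\in[-1,1]^k$ and $\xi$ standard Gaussian. If the matrix is random, it is independent of $\xi$, its law does not depend on $\theta$, and it is observed too.

\begin{lemma}\label{Lcube}
Let $U$ be deterministic and $V$ possibly random, both of operator norm at most one. Suppose that $\delta(\cE_U,\cE_V)<\delta\leqslant e^{-2}$ and that one of the following holds:
\begin{enumerate}
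\item[(i)] $V$ is deterministic;
\item[(ii)] the columns of $U$ are orthogonal and $|u_i|\geqslant\kappa>0$ for all $i$.
\end{enumerate}
Then the vector $\lambda$ with entries $\lambda_i=(|v_i|-|u_i|)_+$ satisfies
$$E\min\{1,|\lambda|\}\leqslant C\delta\log^{3/2}(1/\delta).$$
The constant is absolute in case (i) and depends only on $\kappa$ in case (ii).
\end{lemma}

\begin{proof}
Give the $\theta_i$ independent priors with density $\pi(a)\propto e^{-a^2/2}$ on $[-1,1]$. Let $Y=U\theta+\xi$, and let $O=(V,Y')$ be the output of a Markov kernel that simulates $\cE_V$ from $Y$ with error at most $\delta$. We write $P$, $E$ and $\|\cdot\|_p$ for this construction. We write $P_*$, $E_*$ and $\|\cdot\|_{*,p}$ for the law of $(\theta,O)$ in the true experiment $\cE_V$; the expectation in the statement is $E_*$. Gradients are taken with respect to $\theta$.

\noindent\emph{Transfer of moments.} The law of $\theta$ given $(Y,O)$ has density proportional to $\exp(-|\theta|^2/2-|Y-U\theta|^2/2)$ on the cube. By the theorem of Caffarelli (\cite{Cf}), a law with a log-concave density relative to the standard Gaussian measure is a $1$-Lipschitz image of that measure. The Gaussian inequality of Pisier (\cite{Pi}) then gives, for Lipschitz $X$ and $p\geqslant2$,
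\begin{equation}\label{poinc}
\|X-\text{mean of }X\|_{L^p}\leqslant C\sqrt p\ \|\nabla X\|_{L^p},
\end{equation}
both under the prior and under each posterior.

Let $\omega(\theta,O)=\min\{1,dP_*/dP\}$, the derivative being that of the absolutely continuous part, on $\sigma(\theta,O)$. Then $\omega P\leqslant P_*$ on this $\sigma$-field, and $E\omega\geqslant1-\delta$. The event
$$G=\{E(\omega\mid Y,O)\geqslant1/2\}$$
depends only on $(Y,O)$, and $P(G^c)\leqslant2\delta$.

Let $X=X(\theta,O)$ be Lipschitz in $\theta$, and put $\overline X=E(X\mid Y,O)$. On $G$,
$$\tfrac12|\overline X|\leqslant E(\omega|X|\mid Y,O)+E(|X-\overline X|\mid Y,O).$$
Together with (\ref{poinc}), this yields
\begin{equation}\label{tr1}
\|\I_GX\|_p\leqslant2\|X\|_{*,p}+C\sqrt p\ \|\I_G\nabla X\|_p.
\end{equation}
The $(\theta,O)$-marginal of $\I_G\,\omega P$ is dominated by $P_*$ and has mass at least $1-3\delta$. Splitting $X=\omega X+(1-\omega)X$ and using H\"older's inequality, we see that $E_*X=0$ implies
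\begin{equation}\label{tr2}
|E(\I_GX)|\leqslant(3\delta)^{1-1/p}\big(\|X\|_{*,p}+\|\I_GX\|_p\big).
\end{equation}
From now on $p=\log(1/\delta)$, so that $\delta^{1-1/p}=e\delta$.

\noindent\emph{A test statistic.} Sums below run over the indices with $\lambda_i>0$. For these, put
$$c_i=\lambda_i/|\lambda|,\qquad\hat v_i=v_i/|v_i|,\qquad z_i=\langle Y'-V\theta,\hat v_i\rangle.$$
Let $\tau(a)=(1-a^2)^2$ and $\sigma(a)=a\tau(a)-\tau'(a)$, and write $\tau_i=\tau(\theta_i)$ and $\sigma_i=\sigma(\theta_i)$. Define
$$T=\sum_ic_i\Big(\sigma_iz_i-\tfrac12|u_i|\tau_i(z_i^2-1)\Big),\qquad N=\Big|\sum_ic_i\sigma_i\hat v_i\Big|.$$

Since $\sigma$ is odd, $E_*(N^2\mid V)\leqslant C$. Since $\sum c_i^2\leqslant1$, $N$ is $C$-Lipschitz in $\theta$. By (\ref{poinc}) and (\ref{tr1}), both $\|N\|_{*,p}$ and $\|\I_GN\|_p$ are at most $C\sqrt p$. Each $z_i$ is standard normal under $P_*$ and $|\nabla z_i|\leqslant1$, so (\ref{tr1}) also gives $\|\I_Gz_i\|_{2p}\leqslant C\sqrt p$.

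Because $|u_i|\leqslant|v_i|$ and $\|V\|\leqslant1$, all real numbers $\alpha_i$ satisfy
\begin{equation}\label{bessel}
\Big|\sum_i\alpha_i|u_i|\hat v_i\Big|\leqslant|\alpha|,\qquad\Big\|\sum_i\alpha_i|u_i|\,\hat v_i\hat v_i^{\top}\Big\|_{HS}\leqslant|\alpha|.
\end{equation}
Indeed, each expression is $V$ multiplied by a vector or matrix whose $i$-th row has norm at most $|\alpha_i|$.

Under $P_*$, given $(\theta,V)$, $T$ is thus a centred Gaussian polynomial of degree at most two, with variance at most $N^2+1$. Hypercontractivity gives $\|T\|_{*,p}\leqslant Cp^{3/2}$. Differentiating $T$ and using (\ref{bessel}), we find
$$|\nabla T|\leqslant N+C\Big(\sum_ic_i^2(1+z_i^4)\Big)^{1/2},$$
whence $\|\I_G\nabla T\|_p\leqslant Cp$. By (\ref{tr1}) and (\ref{tr2}),
\begin{equation}\label{Tsmall}
|E(\I_GT)|\leqslant C\delta p^{3/2}.
\end{equation}

\noindent\emph{Integration by parts.} Write $u_i=|u_i|\hat u_i$ with $|\hat u_i|=1$, and let $\xi_i=\langle\xi,\hat u_i\rangle$. The logarithmic derivative of the posterior density in $\theta_i$ is $-\theta_i+|u_i|\xi_i$. Also $\partial z_i/\partial\theta_i=-|v_i|$ and $\tau(\pm1)=0$. Integrating the derivative of $\tau_iz_i$ by parts, we obtain
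$$E(\sigma_iz_i\mid Y,O)=E\big(\tau_i(|u_i|\xi_iz_i-|v_i|)\mid Y,O\big).$$
Now use $\xi_iz_i\leqslant(\xi_i^2+z_i^2)/2$, multiply by $c_i\I_G$ and sum. This gives
\begin{equation}\label{ibp}
E\Big(\I_G\sum_ic_i\tau_i\lambda_i\Big)\leqslant E(\I_GT')-E(\I_GT),\qquad T'=\frac12\sum_ic_i|u_i|\tau_i(\xi_i^2-1).
\end{equation}

In case (i) the $c_i$ are deterministic. Given $\theta$, $T'$ is then a centred Gaussian quadratic form, whose variance is bounded by the analogue of (\ref{bessel}) for $U$. So $\|T'\|_p\leqslant Cp$, and $|E(\I_GT')|=|E(\I_{G^c}T')|\leqslant C\delta p$.

In case (ii) the $c_i$ may depend on $Y$, but the posterior is a product measure. Its $i$-th likelihood factor is $e^{-\xi_i^2/2}$, whose second derivative in $\theta_i$ is $|u_i|^2(\xi_i^2-1)e^{-\xi_i^2/2}$. Since $\tau$ and $\tau'$ vanish at $\pm1$, two integrations by parts give
$$E(T'\mid Y,O)=E(T''\mid Y,O),\qquad T''=\sum_i\frac{c_i}{2|u_i|}\,\frac{(\tau\pi)''(\theta_i)}{\pi(\theta_i)}.$$
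The function $(\tau\pi)''/\pi$ is a polynomial with $\pi$-mean zero. Thus $T''$ is a function of $(\theta,V)$, is $C$-Lipschitz in $\theta$, and satisfies $E_*(T''\mid V)=0$. By (\ref{poinc}), (\ref{tr1}) and (\ref{tr2}), $|E(\I_GT')|=|E(\I_GT'')|\leqslant C\delta\sqrt p$.

In both cases, (\ref{Tsmall}) shows that the right-hand side of (\ref{ibp}) is at most $C\delta p^{3/2}$. On the left-hand side,
$$\sum_ic_i\tau_i\lambda_i\geqslant\min\{1,|\lambda|\}\sum_ic_i^2\tau_i,$$
and this lower bound is a function of $(\theta,V)$ with values in $[0,1]$. So the left-hand side is at least $(\int\tau\pi)\,E_*\min\{1,|\lambda|\}-3\delta$, which proves the lemma.
\end{proof}

\begin{lemma}\label{Latom}
If $g_Q\in\cT(Q)$ for each $Q$ in a finite set of dyadic cubes, then $\|\sum_Q\ell_Q^sg_Q\|_{(s)}\leqslant C$.
\end{lemma}

\begin{proof}
The part of the sum at level $j$ is bounded by $C2^{-js}$, and its derivatives of order $r$ by $C2^{j(r-s)}$. On a cube of side $\ell$, approximate it by its Taylor polynomial of degree $r-1$ if $2^{-j}\geqslant\ell$, and by zero otherwise. Since $0<s<r$, the total error is at most
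$$C\sum_{2^{-j}\geqslant\ell}2^{j(r-s)}\ell^r+C\sum_{2^{-j}<\ell}2^{-js}\leqslant C\ell^s.\qedhere$$
\end{proof}

\begin{lemma}\label{Lmart}
Assume (H1).
\begin{enumerate}
\item[a)] Under (H2), the measure $\nu_n'=\mu_n-\overline f_n\,dy$ satisfies $E\rho_n(\nu_n')^2\leqslant Ch^{2s-d}$.
\item[b)] For $u\in L^2(I)$, $\rho_n(u\,dy)\leqslant Ch^{-d/2}\|u\|_2$.
\item[c)] For $u\in W^{m,2}(I)$, $h^{-d/2}\|u\|_2\leqslant C\rho_n(u\,dy)+Ch^{m-d/2}\|u\|_{W^{m,2}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Expand $g\in\cT(Q)$ in a Fourier series on $3Q$, say $g=\sum_{k\in\Z^d}\hat g_ke_k$ with $|e_k|=\I_{3Q}$. The bounds on the derivatives give $\sum_k(1+|k|)^{2r}|\hat g_k|^2\leqslant C$. Since $r>d/2$, the series converges absolutely, and
$$|Q|^2\eps_{\nu_n'}(Q)^2\leqslant C\sum_k(1+|k|)^{-2r}|\nu_n'(e_k)|^2.$$
Each $n\nu_n'(e_k)$ is a sum of martingale differences, so $E|\nu_n'(e_k)|^2\leqslant C|Q|/n$. Hence $E\eps_{\nu_n'}(Q)^2\leqslant C/(n|Q|)$. By Minkowski's inequality,
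$$\big(E\rho_n(\nu_n')^2\big)^{1/2}\leqslant C\sum_{j\geqslant J}2^{-j(s-d/2)}\leqslant Ch^{s-d/2}.$$

\noindent b) We have $\eps_{u\,dy}(Q)\leqslant Cu^*$ on $Q$. So $\rho_n(u\,dy)\leqslant C\sqrt n\,h^s\|u^*\|_2\leqslant Ch^{-d/2}\|u\|_2$.

\noindent c) Let $Q\in\cD_J$, write $\|\cdot\|_Q$ for the norm of $L^2(Q)$, and let $q$ be the projection of $u$ on the polynomials of degree less than $m$. Then $\beta_Qq\in C|Q|^{-1/2}\|q\|_Q\,\cT(Q)$. By equivalence of norms on polynomials,
$$\|q\|_Q^2\leqslant C\int\beta_Qq^2\leqslant C\|q\|_Q\left(|Q|^{1/2}\eps_{u\,dy}(Q)+\|u-q\|_Q\right).$$
The Poincar\'e inequality gives $\|u-q\|_Q\leqslant Ch^m\|u\|_{W^{m,2}(Q)}$, and therefore
$$\|u\|_Q\leqslant Ch^{d/2}\eps_{u\,dy}(Q)+Ch^m\|u\|_{W^{m,2}(Q)}.$$
It remains to square, sum over $Q\in\cD_J$ and apply (\ref{top}).
\end{proof}

\end{document}
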